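# Free Inference in Two-Armed Contextual Bandits: The Optimal Regret Exponent Is 1/2, 4/7 or 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when bandit data can be analyzed as if no adaptation had taken place. Call an algorithm *$\varepsilon$-free* if, on every instance, its log of contexts, actions and rewards is within total variation $\varepsilon$ of the log of a non-adaptive experiment. Every procedure that is valid for all non-adaptive designs then remains valid, up to $\varepsilon$, without correction.

We study two-armed contextual bandits with iid contexts, bounded rewards and a known horizon $T$. For every fixed $\varepsilon\in(0,1)$ and every pointwise measurable class of at least two treatment rules, we determine the minimax regret of $\varepsilon$-free algorithms up to logarithmic factors. Exactly three rates occur. The rate is $T^{1/2}$ if the class has finite star number, $T^{4/7}$ if it has finite VC dimension and infinite star number, and $T$ otherwise.

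Free inference is therefore possible whenever learning is possible. However, for classes as simple as intervals or half-planes, it raises the regret exponent from $1/2$ to $4/7$. The upper bounds use $O(\log T)$ batches, and the lower bounds hold for all sequential algorithms.

## 1 Introduction

An adaptive experiment serves its participants, who should receive good treatments, and the scientists who later study its records. These goals can conflict. Once assignments respond to outcomes, the guarantees of classical statistical methods may fail.

The paper *Stable Batched Bandit* (Anonymous), henceforth SBB, proposes to resolve the conflict when the algorithm is designed. It constructs two-armed batched algorithms with low regret that are stable in the sense of Lai & Wei (1982), so that their sample means are asymptotically normal. Its broader proposal is that the data of a well-designed algorithm can be handled as iid data, at essentially no cost in regret.

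Two steps separate that proposal from a theorem about sample means. First, analysts also fit models, cross-validate and run tests that the designer never anticipated. Second, applications such as mobile health, which motivate SBB, personalize treatment. The algorithm then learns a rule from contexts to arms, and its later actions carry information about its earlier observations.

We take both steps. We require the *whole log* to look non-adaptive, and we determine the cost of this requirement for general classes of treatment rules.

### 1.1 Related work

#### 1.1.1 Stability and inference with bandit data

One approach corrects the estimator after the experiment (Zhang et al., 2020; Hadad et al., 2021). Another proves that the algorithm is stable (SBB; Khamaru & Zhang, 2024). Stability conflicts with exact minimax optimality (Praharaj & Khamaru, 2025; Chen & Lu, 2026; Wang, Ye & Zhong, 2026), and stable algorithms can retain a slowly decaying bias (Wang, Chen & Lu, 2026). Guo & Xu (2026) study inference and policy instability with contexts. These results concern particular estimators or the variability of the allocation.

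#### 1.1.2 Replicability and privacy

The closest earlier work is on replicable bandits (Esfandiari et al., 2023; Komiyama et al., 2024; Deb & Banerjee, 2026). Komiyama et al. observe that replicability permits standard tests. With a fixed number of arms, they obtain it at regret $\widetilde O(\sqrt T)$.

There is an obstacle to extending this route to general classes. In PAC learning, the learned rule can be made replicable, or nearly independent of its training data, only if the class has finite Littlestone dimension (Alon, Livni et al., 2019; Bun et al., 2023; Kalavasis et al., 2023). This excludes even thresholds. Private prediction (Dwork & Feldman, 2018; Bassily et al., 2018) and approximate replicability (Hopkins et al., 2025) avoid the obstacle through other guarantees. We need a joint total variation guarantee for more predictions than there are training points.

#### 1.1.3 Contextual bandits

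Without an inference constraint, every VC class admits regret $\widetilde O(\sqrt T)$ (Beygelzimer et al., 2011). Our exploration scheme builds on the low-variance designs of Agarwal et al. (2014) and the counterfactual counts of Xu & Zeevi (2020). The star number is due to Hanneke & Yang (2015). Foster et al. (2021) relate it to gap-dependent contextual regret.

### 1.2 Contributions

For two arms, iid contexts and bounded rewards, we prove the following.

- **A classification.** For fixed $\varepsilon$, the optimal regret exponent of $\varepsilon$-free algorithms is $1/2$, $4/7$ or $1$. The star number and the VC dimension decide which (Theorem 1).
- **A polynomial price.** If the star number is infinite, every algorithm with worst-case regret $o(T^{4/7})$ has logs that are asymptotically singular to all non-adaptive logs along some sequence of instances (Theorem 2). This includes stable algorithms.
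- **A matching batched algorithm.** It applies to every pointwise measurable VC class, whatever its Littlestone dimension. After shuffling, its log is within $\varepsilon$ of an iid sample from one policy drawn in advance (Theorem 3).

## 2 Problem set up

An instance $\nu$ is the law of $(X,Y(0),Y(1))\in\mathcal X\times[0,1]^2$. In each round $t\le T$ an independent copy is drawn. The algorithm sees $X_t$, chooses $A_t\in\{0,1\}$ and receives $Y_t=Y_t(A_t)$. The *log* is $(X_t,A_t,Y_t)_{t\le T}$. It does not contain propensities or the algorithm's internal randomness.

Let $\mathcal H$ be a known class of at least two measurable *rules* $h:\mathcal X\to\{0,1\}$. We assume that it is pointwise measurable: every rule is a pointwise limit of rules from one countable subclass. Passing to that subclass changes neither the optimal value nor the dimensions below, so we take $\mathcal H$ to be countable and enumerated. Write
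$$V(h)=\mathbb E\,Y(h(X)),\quad V^*=\sup_{h\in\mathcal H}V(h),\quad \Delta(h)=V^*-V(h),\quad \rho(h,h')=\mathbb P(h(X)\ne h'(X)).$$
Note that $|V(h)-V(h')|\le\rho(h,h')$. A *policy* is any randomized assignment $p(a\mid x)$, and $V(p)$ is its expected reward. The regret is $R_T(\nu)=TV^*-\mathbb E\sum_tY_t$.

Let $d$ be the VC dimension of $\mathcal H$. A *star* of size $D$ consists of points $x_1,\dots,x_D$ and rules $h_0,\dots,h_D$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. The *star number* $\mathfrak s\ge d$ is the supremum of these sizes. It is finite for thresholds and for finite classes. It is infinite for intervals and for half-spaces in dimension at least two.

**Goal.** We want to minimize $\sup_\nu R_T(\nu)$ while preserving every inferential guarantee that holds for all non-adaptive experiments.

## 3 Main results

### 3.1 Free bandit algorithms

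A *non-adaptive design* draws policies $\pi_1,\dots,\pi_T$ before the experiment, independently of all contexts and rewards. It then assigns $A_t\sim\pi_t(\cdot\mid X_t)$ using fresh randomness.

An algorithm is **$\varepsilon$-free** if, for every $\nu$, there is a non-adaptive design whose log under $\nu$ is within total variation $\varepsilon$ of the algorithm's log. The design may depend on $\nu$. The analyst does not need to know it.

**Lemma 1.** *Suppose a statistical procedure errs with probability at most $\alpha$ on $\nu$ under every fixed sequence of policies. Applied unchanged to the log of an $\varepsilon$-free algorithm, it errs with probability at most $\alpha+\varepsilon$.*

**Proof of Lemma 1.** Under the comparison design, condition on the policies to get error probability at most $\alpha$. Changing the law of the log adds at most $\varepsilon$. ∎

Let $R^*_T(\mathcal H,\varepsilon)$ be the infimum of $\sup_\nu R_T(\nu)$ over $\varepsilon$-free algorithms.

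**Theorem 1.** *Fix $\mathcal H$ as in Section 2 and $\varepsilon\in(0,1)$. Set*
$$\beta=\begin{cases}1/2&\text{if }\mathfrak s<\infty,\\ 4/7&\text{if }d<\infty\text{ and }\mathfrak s=\infty,\\ 1&\text{if }d=\infty.\end{cases}$$
*There are $c,C>0$, depending on $\mathcal H$ and $\varepsilon$, such that for all large $T$,*
$$c\,T^\beta\le R^*_T(\mathcal H,\varepsilon)\le C\,T^\beta(\log T)^{12}.$$

### 3.2 The price of free inference

**Theorem 2.** *Let $\mathfrak s=\infty$, $\eta\in(0,1)$ and $T\ge T_0(\eta)$. Suppose an algorithm satisfies $\sup_\nu R_T(\nu)\le\eta T^{4/7}$. Then there are an instance with Bernoulli rewards and an event, invariant under reordering the log, whose probability on that instance is*

- *at most $\eta^{1/6}$ under every non-adaptive design, and*
- *at least $1-15\eta^{1/6}$ under the algorithm.*

The event is the rejection of an elementary test. It pools the rarely tried context–arm pairs and compares their total reward with its nominal expectation.

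**Where $4/7$ comes from.** Here is the heuristic, for $D$ equally likely contexts and regret budget $R$. The algorithm can afford about $R/D$ trials of a bad arm per context. It needs about $(T/(RD))^2$ trials to dismiss a borderline arm. So it must adapt in each context if $D\ll T^2/R^3$. This adaptation biases the pooled reward by order $D$, against a standard deviation of order $\sqrt R$. Some $D$ makes adaptation both necessary and visible when $\sqrt R\ll T^2/R^3$, that is, when $R\ll T^{4/7}$.

### 3.3 A batched algorithm with free inference

Assume $d<\infty$. Set $L=\lceil C_0\varepsilon^{-1}\log T\rceil$. The large constant $C_0$ depends only on $d$ and, when it is finite, on $\mathfrak s$.

A *block* $S$ is a finite list of contexts. The *representative* $g(h,S)$ is the first rule that agrees with $h$ on $S$. Write $\mathcal H_S=\{g(h,S):h\in\mathcal H\}$.

An update of size $m$ uses these parameters.

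| | exploratory rules $k$ | floor $\mu$ | weight $w$ | variance target $v$ |
|---|---|---|---|---|
| $\mathfrak s=\infty$ | $\lceil m^{2/7}/L^4\rceil$ | $m^{-3/7}$ | $m^{-3/7}$ | $L^5m^{1/7}$ |
| $\mathfrak s<\infty$ | $L^2$ | $m^{-1/2}$ | $L^{-10}$ | $L^{10}$ |

In both cases put
$$\tau=\mu v,\qquad \theta=(vm)^{-1/2},\qquad \gamma_0=L^3\sqrt{v/m},\qquad \gamma=\sqrt k\,\gamma_0,$$
$$n=\lceil Lk/\tau\rceil,\qquad J=\lfloor m/n\rfloor,\qquad \sigma^2=L^{8d+2}/J,\qquad M_0=L^2,\qquad M_i=kL^2\ \ (i\ge1).$$
We measure how poorly a list of rules covers the actions of $h$ by
$$u(h\mid h_{1:i})=\mathbb E\left[\frac{\mu}{\mu+w\,\#\{1\le l\le i:h_l(X)=h(X)\}}\right].$$

---

**Algorithm 1: One update**

**Input:** A size $m$, a policy $p$, and $4m$ rounds played under $p$. Split the rounds into parts I–IV of size $m$.

**Estimate.** Let $\hat u$ be the empirical version of $u$ on part I, and let
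$$\hat V(h)=\frac1m\sum_{t\in\mathrm I}\frac{Y_t\mathbf 1\{A_t=h(X_t)\}-\theta}{p(h(X_t)\mid X_t)}.$$

**Select.** For $i=0,\dots,k$, cut the contexts of part II into $M_i$ consecutive blocks of size $\lfloor m/M_i\rfloor$. Choose one block $S$ uniformly. Draw $h_i\in\mathcal H_S$ with probability proportional to $e^{\hat F_i(h)}$, where
$$\hat F_0(h)=\frac{L\hat V(h)}{\gamma_0},\qquad \hat F_i(h)=\frac{L\hat V(h)}{\gamma}+L\log\big(\tau+\hat u(h\mid h_{1:i-1})\big)\quad(i\ge1).$$

**Mask.** Cut the contexts of parts III and IV into blocks $S_1,\dots,S_J$ and $S'_1,\dots,S'_J$ of size $n$. With independent standard normals $\zeta_{ib}$, set
$$f_i(x)=\frac1J\sum_{b=1}^Jg(h_i,S_b)(x)+\frac{\sigma}{\sqrt J}\sum_{b=1}^J\zeta_{ib}\,g(h_i,S'_b)(x).\tag{1}$$
The policy $\tilde\pi_i$ plays $\mathbf 1\{f_i(x)+Z/\sqrt L>1/2\}$, with a fresh standard normal $Z$ in each round.

**Output:** $p^+=\mu+w\sum_{i=1}^k\tilde\pi_i+(1-2\mu-kw)\,\tilde\pi_0$.

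---

**Algorithm 2: The batched algorithm**

1. Let $m_1=L^{C_1d}$, for a large absolute integer $C_1$, and let $m_{\ell+1}=L^4m_\ell$. Let $B$ be minimal with $\sum_{\ell\le B}8m_\ell\ge T$.
2. Put $\bar N_\ell=8m_\ell$ for $\ell<B$, and $\bar N_B=T-\sum_{\ell<B}\bar N_\ell$. Draw batch lengths $(N_\ell)\sim\mathrm{Multinomial}(T,(\bar N_\ell/T))$.
3. If some $N_\ell>16m_\ell$, or $N_\ell<4m_\ell$ for some $\ell<B$, play uniformly throughout.
4. Otherwise play uniformly in batch 1. After batch $\ell<B$, apply Algorithm 1 to its first $4m_\ell$ rounds, and play the output in batch $\ell+1$.

---

**Theorem 3.** *Let $d<\infty$, $T\ge2$ and $\varepsilon\in(0,1)$, and let $\beta$ be as in Theorem 1. Algorithm 2 uses at most $1+\log_2T$ batches and has the following properties.*

*(a) It is $\varepsilon$-free.*

*(b) For every $\nu$, its uniformly shuffled log is within total variation $\varepsilon$ of $T$ iid rounds under a single policy drawn before the experiment.*

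*(c) $\sup_\nu R_T(\nu)\le C(L^{12}T^\beta+L^{C_1d})$, where $C$ depends only on $d$ and, when it is finite, on $\mathfrak s$.*

**Why Littlestone dimension plays no role.** The selected rules do depend on the data. We show that they lie very close, in the distance $\rho$, to rules that are nearly independent of the data. The masking step then hides the remaining difference from anyone who sees only the log.

## 4 Proofs

We prove the theorems here. Three lemmas about a single update are proved in Appendix A.

### 4.1 Proof of Theorem 2

Put $R=\eta T^{4/7}$, $D=\lceil T^{2/7}\rceil$, $\kappa=\lceil\sqrt\eta\,T^{2/7}\rceil$ and $z=\eta^{-1/12}$. Take a star of size $D$, label its points $1,\dots,D$, and let the context be uniform on them. At $x$, arm $h_0(x)$ pays $\mathrm{Bernoulli}(1/2)$ and the other arm pays $\mathrm{Bernoulli}(p_x)$.

Let $N_x$ count the pulls of the other arm at $x$, and let $O_x$ be their total reward. Define
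$$\mathcal S=\{x:N_x\le\kappa\},\qquad W=\frac1{\sqrt{D\kappa}}\sum_{x\in\mathcal S}(O_x-N_xp_x).$$
Under a non-adaptive design, condition on all contexts and actions. Then $W$ has mean zero and variance at most $1/4$, so $\mathbb P(|W|>z)\le\eta^{1/6}$. It remains to find $p\in[0,1/2]^D$ for which the algorithm makes this event likely.

**Step 1: borderline arms are tried often.** Fix $p\in[0,1/2]^D$ with $p_x=1/2$. Let $\mathbb P'$ correspond to raising $p_x$ by $r=1/(4\sqrt\kappa)$. Let $K_x\sim\mathrm{Bin}(T,1/D)$ count the visits to $x$.

In the raised instance, $V(h_x)=1/2+r/D$, while the algorithm earns at most $T/2+r\,\mathbb E'N_x$. Hence $R\ge r\,\mathbb E'[K_x-N_x]$. For large $T$ we have $\kappa\le T/(4D)$, and Markov's inequality gives
$$\mathbb P'(N_x\le\kappa)\le\mathbb P\Big(K_x<\frac T{2D}\Big)+\frac{4DR}{rT}=16\eta^{5/4}+o(1).$$
The event $\{N_x\le\kappa\}$ depends on the altered rewards only through the first $\kappa$ of them. Their likelihood ratio has second moment $(1-4r^2)^{-\kappa}\le4/3$ under $\mathbb P'$. By Cauchy–Schwarz, uniformly in the other coordinates and in the algorithm,
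$$\mathbb P_p(x\in\mathcal S)\le5\eta^{5/8}+o(1)\qquad\text{when }p_x=1/2.\tag{2}$$

**Step 2: integration by parts.** We average over instances and integrate by parts in the parameter, a device used for sequential designs by Woodroofe (1989).

Draw $p$ uniformly from $[0,1/2]^D$. Choose a smooth $f:\mathbb R\to[0,1]$ that equals $1$ on $[-z,z]$, vanishes outside $[-2z,2z]$, and has $|f'|\le2$. The probability $\Lambda(p)$ of any fixed log is a constant times $\prod_xp_x^{O_x}(1-p_x)^{N_x-O_x}$. For $x\in\mathcal S$,
$$\frac{\partial}{\partial p_x}\big[p_x(1-p_x)f(W)\Lambda\big]=\Big[(1-2p_x)f(W)-\frac{p_x(1-p_x)N_x}{\sqrt{D\kappa}}f'(W)+(O_x-N_xp_x)f(W)\Big]\Lambda.$$
Integrate against the prior, then sum over $x\in\mathcal S$ and over the finitely many logs. The boundary terms at $p_x=0$ vanish. Since $\sum_{x\in\mathcal S}N_x\le D\kappa$ and $|Wf(W)|\le2z$, we obtain
$$\mathbb E\Big[f(W)\sum_{x\in\mathcal S}(1-2p_x)\Big]\le\Big(\frac12+2z\Big)\sqrt{D\kappa}+\frac12\sum_x\mathbb P(x\in\mathcal S\mid p_x=1/2).\tag{3}$$

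On the support of the prior, the regret is $\sum_x(1/2-p_x)\mathbb E_pN_x$. Therefore $\mathbb E\sum_{x\notin\mathcal S}(1-2p_x)\le2R/\kappa$. Also, $\sum_x(1-2p_x)$ has mean $D/2$ and variance at most $D$. The left side of (3) is thus at least $\frac D2\mathbb Ef(W)-\sqrt D-2R/\kappa$. Using (2),
$$\mathbb P(|W|\le z)\le\mathbb Ef(W)\le\frac{4R}{\kappa D}+5z\sqrt{\frac\kappa D}+5\eta^{5/8}+o(1)\le14\eta^{1/6}+o(1).$$
Some $p$ does at least as well as this average. ∎

### 4.2 Proof of Theorem 3

If $B=1$, the algorithm is non-adaptive and its regret is at most $8m_1$. So assume $B>1$, which implies $L\le T$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and, when it is finite, on $\mathfrak s$. They never depend on $C_0$. A quantity is *negligible* if it is at most $T^{O(1)}e^{-cL}$ for such a constant $c>0$. This property survives multiplication by $T^{O(1)}$. For $C_0$ large, every negligible quantity below is at most $T^{-2}$.

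Write $s_p(h)=\mathbb E[1/p(h(X)\mid X)]$. Call $p$ *$m$-ready* if, for the parameters of size $m$,
$$p\ge\mu\quad\text{everywhere},\qquad s_p(h)\le Lv\quad\text{whenever }\Delta(h)\le2L\gamma.$$
Put $r_i=L/\lfloor m/M_i\rfloor$ and $\delta_i=Lr_i$. In the next three lemmas, $m_1\le m\le T$.

**Lemma 2 (progress).** *If $p$ is $m$-ready, then outside an event of negligible probability, $p^+$ is $L^4m$-ready and $V^*-V(p^+)\lesssim\gamma_0$.*

**Lemma 3 (selection).** *There is a finitely supported law $Q$ on $\mathcal H^{k+1}$, depending only on $\nu$ and the parameters, with the following property. For any $m$-ready $p$, one can generate $\mathbf c=(c_0,\dots,c_k)$ from $\mathbf h=(h_0,\dots,h_k)$ and fresh randomness so that:*

- *$\rho(h_i,c_i)\le\delta_i$ for all $i$, except with negligible probability;*
- *$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\mathbf c\mid\text{parts I, II}),Q\big)\lesssim1/L$.*

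Fix $N\le16L^4m$. Let $\mathbf S$ denote the blocks of parts III and IV. Let $P_{\mathbf h,\mathbf S}$ be the law of the log of $N$ rounds under $p^+$, given $\mathbf h$ and $\mathbf S$ and averaged over $\zeta$.

**Lemma 4 (masking).** *For each $\mathbf c\in\mathcal H^{k+1}$ there is a law $G_{\mathbf c}$ such that every fixed $\mathbf h$ with $\rho(h_i,c_i)\le\delta_i$ for all $i$ satisfies*
$$\mathbb E_{\mathbf S}\,\mathrm{TV}(P_{\mathbf h,\mathbf S},G_{\mathbf c})\lesssim1/L.$$

By Chernoff's bound, step 3 of Algorithm 2 is triggered with negligible probability. Condition on batch lengths that do not trigger it.

**Regret.** The uniform policy is $m_1$-ready. By Lemma 2 and induction, the input to every update is ready, except with negligible probability. Batch 1 costs at most $16m_1$. Batch $\ell+1$ costs
$$O(L^4m_\ell\gamma_0)=O(L^7\sqrt{vm_\ell})=O(L^{12}m_\ell^\beta).$$
Since $m_\ell\le T$ for $\ell<B$, summing this geometric series proves (c).

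**Freeness.** Condition on everything before batch $\ell<B$, including its policy, and suppose that policy is ready. Given the data of batch $\ell$, the law of the next batch is the average of $P_{\mathbf h,\mathbf S}$ over $\mathbf h$. The pair $(\mathbf h,\mathbf c)$ uses only parts I and II, which are independent of $\mathbf S$. We make three replacements, each costing $O(1/L)$ in expected total variation.

1. Replace $P_{\mathbf h,\mathbf S}$ by $G_{\mathbf c}$, using Lemmas 3 and 4.
2. Replace the conditional law of $\mathbf c$ by $Q$, using Lemma 3.
3. Replace $G_{\mathbf c}$ by $\mathbb E_{\mathbf S}P_{\mathbf c,\mathbf S}$, using Lemma 4 with $\mathbf h=\mathbf c$.

The resulting law has a simple description. Draw $\mathbf c\sim Q$. Build a policy $\pi^*_{\ell+1}$ by masking $\mathbf c$ with auxiliary contexts that never appear in the experiment. Then play iid rounds under that policy. The law of $\pi^*_{\ell+1}$ depends on neither the past nor the batch lengths.

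Let $\pi_1^*$ be uniform, and draw the policies $\pi^*_\ell$ independently in advance. Coupling one batch at a time shows that the two logs agree except with probability $O(B/L)$. For $C_0$ large this is at most $\varepsilon$, which proves (a).

Finally, shuffling batch labels with multinomial counts produces iid labels. Given the policies, the shuffled comparison log is therefore iid under $\sum_\ell(\bar N_\ell/T)\pi^*_\ell$. This proves (b). ∎

### 4.3 Proof of Theorem 1

Theorem 3 gives the upper bounds for $d<\infty$. Uniform play gives the upper bound for $d=\infty$.

Two distinct rules differ at some context. A point mass there gives a two-armed bandit, whose minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002).

If $\mathfrak s=\infty$, apply Theorem 2 with $16\eta^{1/6}<1-\varepsilon$.

If $d=\infty$, make the context uniform on a shattered set of size $2T$. At each point, let an independent fair coin choose which arm pays $1$, and let the other pay $0$. In each round the context is new with probability at least $1/2$, so the average regret is at least $T/4$. ∎

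## 5 Discussion

For two-armed contextual bandits, the proposal of SBB can be carried out for the entire log and for every VC class. It preserves the optimal regret exponent exactly when the star number is finite. For every other VC class, the exponent becomes $4/7$.

The results have limits. Propensities are not part of the log, so Lemma 1 does not cover procedures that require them. Theorem 2 is a worst-case statement about preserving all procedures, and does not exclude valid inference by a particular method at lower regret. The algorithm is not designed to be computationally efficient. We have not determined the optimal dependence on $d$ and $\varepsilon$, or the classification with more than two arms.

## A Proofs of the lemmas

### A.1 Standard facts and parameter bounds

We use the following published results.

- **(F1)** Sauer's lemma: $|\mathcal H_S|\le(|S|+1)^d$.
- **(F2)** Call $S$ *good* if any two rules that agree on $S$ satisfy $\rho\le L/|S|$. An iid block fails to be good with probability at most $2(2|S|+1)^{2d}2^{-L/2}$ (Blumer et al., 1989).
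- **(F3)** For every distribution on $\mathcal X$ and $t\in(0,1]$, the class has a $t$-cover in disagreement probability consisting of $O(t^{-d})$ of its rules (Haussler, 1995).
- **(F4)** A subset $A$ of the Boolean cube with VC dimension at most $d$ spans at most $d|A|$ edges of the cube (Haussler et al., 1994).
- **(F5)** Let $Z$ be a bounded function of independent variables, and let $Z_t$ be a bounded function of all but the $t$-th. With $\phi(x)=e^x-x-1$, every real $\lambda$ satisfies
$$\mathrm{Ent}(e^{\lambda Z})\le\sum_t\mathbb E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_t))\big]$$
(Boucheron et al., 2013, Theorem 6.6).

Put $\omega=L/n$. We have $\delta_0\lesssim L^4/m$ and $\delta_0\le\delta_1\lesssim L^4k/m$. Up to absolute powers of $L$, the parameters have these orders.

| | $k$ | $\tau,\gamma$ | $\gamma_0$ | $n$ | $J$ | $\delta_1$ |
|---|---|---|---|---|---|---|
| $\mathfrak s=\infty$ | $m^{2/7}$ | $m^{-2/7}$ | $m^{-3/7}$ | $m^{4/7}$ | $m^{3/7}$ | $m^{-5/7}$ |
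| $\mathfrak s<\infty$ | $1$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{1/2}$ | $m^{1/2}$ | $m^{-1}$ |

Since $m\ge L^{C_1d}$, a large $C_1$ ensures that
$$\mu,\quad\tau,\quad\frac1J,\quad n\delta_1,\quad\frac{k^2}{\tau m},\quad\frac{\delta_1}\tau,\quad\frac{\delta_1}{\gamma_0}\qquad\text{are all at most }L^{-40d}.\tag{4}$$
Substitution also gives $\theta\le\mu\le\gamma_0$, $\ \omega\le\tau/k\le\gamma_0$, and
$$kw\lesssim L^{-8},\qquad k^{3/2}w\lesssim L^{-1},\qquad\frac{k^{3/2}\delta_1}\tau\lesssim L^{-2},\qquad kwJ(n\delta_1)^2\lesssim L^{-8}.\tag{5}$$
When $\mathfrak s=\infty$, the powers of $m$ cancel in the last three expressions, which are $O(L^{-6})$, $O(L^{-11})$ and $O(L^{-12})$. When $\mathfrak s<\infty$, the first two equal $L^{-8}$ and $L^{-7}$. Every remaining case contains a negative power of $m$.

Finally, $\gamma(m)/\gamma(L^4m)\gtrsim L^{8/7}$. Hence, for $C_0$ large,
$$\gamma(m)\ge2L\gamma(L^4m).\tag{6}$$

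### A.2 A high-probability event

Assume that $p$ is $m$-ready. Let $\mathcal R$ be the union of $\mathcal H_S$ over the blocks of both partitions of part II. It has size $T^{O(1)}$ and is independent of part I.

A summand of $\hat V(h)$ has mean $V(h)-\theta s_p(h)$, second moment at most $2s_p(h)$, and absolute value at most $1/\mu$. By Bernstein's inequality, except with negligible probability, all $h\in\mathcal R$ satisfy
$$|\hat V(h)-V(h)+\theta s_p(h)|\le O\Big(\sqrt{\frac{s_p(h)L}m}+\frac L{\mu m}\Big)\le\theta s_p(h)+O\Big(\frac L{\theta m}\Big).$$
Since $L/(\theta m)=\theta Lv=\gamma_0/L^2$, it follows that for $h\in\mathcal R$,
$$\hat V(h)\le V(h)+O(\gamma_0/L^2),\qquad\text{and}\qquad\hat V(h)\ge V(h)-O(\gamma_0/L^2)\ \text{ if }\Delta(h)\le2L\gamma.\tag{7}$$

There are $e^{O(k\log T)}$ choices of a rule and a list of at most $k$ rules from $\mathcal R$. The integrand defining $u$ lies in $[0,1]$. By Bernstein's inequality, except with negligible probability, $|\hat u-u|\lesssim\sqrt{ukL/m}+kL/m$ for all these choices. By (4), this implies
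$$|\log(\tau+\hat u)-\log(\tau+u)|\le\frac1{L^2\sqrt k}.\tag{8}$$

Let $\mathcal E$ be the event that (7) and (8) hold and all blocks of part II are good. Its complement has negligible probability.

### A.3 Proof of Lemma 2

Work on $\mathcal E$, and write $u_i(h)=u(h\mid h_{1:i})$.

**Near-optimality.** By (F1), except with negligible probability, every $h_i$ maximizes $\hat F_i$ over its set $\mathcal H_S$ to within $L$.

A rule with gap at most $L\gamma$ has a representative within distance $r_i$, whose gap is at most $2L\gamma$. Both $V$ and $u_{i-1}$ are $1$-Lipschitz in $\rho$. Thus (4), (7) and (8) give $\Delta(h_0)\le2\gamma_0$. They also give, for $i\ge1$ and $\Delta(h)\le L\gamma$,
$$\log(\tau+u_{i-1}(h_i))-\frac{\Delta(h_i)}\gamma\ge\log(\tau+u_{i-1}(h))-\frac{\Delta(h)}\gamma-2.\tag{9}$$
Letting $\Delta(h)\to0$ shows that $\Delta(h_i)\le\gamma(2+\log(2/\tau))\le L\gamma$.

Let $\mathcal H^{(j)}=\{h:\Delta(h)\le j\gamma\}$. Define the *level* of step $i$ as $j_i=\max(1,\lceil\Delta(h_i)/\gamma\rceil)\le L$. By (9),
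$$\sup_{h\in\mathcal H^{(j_i)}}u_{i-1}(h)\le e^3\big(\tau+u_{i-1}(h_i)\big).\tag{10}$$
We claim that
$$\sup_{h\in\mathcal H^{(1)}}u_k(h)\lesssim\tau.\tag{11}$$

**Case 1: $\mathfrak s=\infty$.** Here $w=\mu$. Summing a harmonic series for each arm at each context gives
$$\sum_{i=1}^ku_{i-1}(h_i)\le2(1+\log k)\le L\le k\tau.$$
Since $u_i$ decreases in $i$, averaging (10) proves (11).

**Case 2: $\mathfrak s<\infty$.** Some level $j$ occurs in at least $L$ of the $k=L^2$ steps. Let $\Omega_i$ be the set of pairs $(x,a)$ played by some rule of $\mathcal H^{(j)}$ and by none of $h_1,\dots,h_i$. Put
$$|\Omega_i|=\sum_a\mathbb P((X,a)\in\Omega_i),\qquad z_i(h)=\mathbb P((X,h(X))\in\Omega_i),\qquad z_i^*=\sup_{h\in\mathcal H^{(j)}}z_i(h).$$

Any finite subset of $\Omega_i$ is covered by the graphs of at most $\mathfrak s+1$ rules of $\mathcal H^{(j)}$. Indeed, in a minimal cover each rule has a pair that no other rule covers. Taking one rule as the center, the others and their private contexts form a star. Apply this to the pairs lying over a growing iid sample of contexts. The uniform law of large numbers for VC classes yields
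$$z_i^*\le|\Omega_i|\le(\mathfrak s+1)z_i^*.$$

For $h\in\mathcal H^{(j)}$ we have $z_i(h)\le u_i(h)\le z_i(h)+\tau$, because $\mu/w=\tau$. Suppose that $z_k^*>4e^3\tau$. At each step $i$ of level $j$, (10) then gives $z_{i-1}(h_i)\ge z^*_{i-1}/(2e^3)$. Such a step removes at least a fraction $1/(2e^3(\mathfrak s+1))$ of $|\Omega_{i-1}|$. After $L$ such steps, $|\Omega_k|\le2e^{-cL}<\tau$, a contradiction. This proves (11).

**Effect of masking.** Except with negligible probability, all blocks of part III are good. By Markov's inequality, the first term of (1) then differs from $h_i$ by more than $1/10$ on a set of mass at most $10\omega$.

At each $x$, the second term is conditionally Gaussian with variance at most $\sigma^2\le1/L$. By Fubini's theorem and Markov's inequality, except with negligible probability, its absolute value exceeds $1/10$ on a set of mass at most $1/T\le\omega$. So, off a set of mass $11\omega$, the policy $\tilde\pi_i$ plays $h_i(x)$ with probability at least $1-1/T$.

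Consequently, for $\Delta(h)\le\gamma$,
$$s_{p^+}(h)\le\frac{2u_k(h)+11k\omega}\mu\lesssim\frac\tau\mu=v.$$
The floor $\mu$ decreases in $m$, and $v$ is nondecreasing. Together with (6), this shows that $p^+$ is $L^4m$-ready. Finally, by (5),
$$V^*-V(p^+)\le2\mu+2\gamma_0+kwL\gamma+12\omega\lesssim\gamma_0.\qquad∎$$

### A.4 Proof of Lemma 3

The selection step is the exponential mechanism (McSherry & Talwar, 2007) on a cover built from unlabeled points, as in Alon, Bassily & Moran (2019). Here the unlabeled points must be hidden too. Our tool is a weighted version of the concentration of VC entropy (see Boucheron et al., 2013).

For $f:\mathcal H\to(0,\infty)$ bounded away from zero and infinity, define
$$W_f(S)=\sum_{y\in\{h|_S:\,h\in\mathcal H\}}\ \sup_{h:\,h|_S=y}f(h).$$

**Lemma 5.** *Let $W$ be a finite sum of functions $W_f$, let $S$ be an iid block, and put $Z=\log W(S)$. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{Cd}$ for $|\lambda|\le8$, where $C$ is absolute.*

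**Proof.** First take $W=W_f$, and write $\varphi(y)$ for its summands. Let $W_t$ be its value after deleting point $t$. Deletion merges the two labelings on each edge in direction $t$, and loses the smaller of their weights. Hence $W/2\le W_t\le W$. Applying (F4) to the level sets of $\varphi$ gives
$$\sum_t(W-W_t)=\sum_{\text{edges }\{y,y'\}}\min(\varphi(y),\varphi(y'))\le d\int_0^\infty\#\{y:\varphi(y)>a\}\,da=dW.$$
Both properties pass to finite sums.

With $Z_t=\log W_t$, we get $0\le Z-Z_t\le\min(1,2(W-W_t)/W)$. Therefore $\sum_t(Z-Z_t)^2\le2d$. For $|x|\le8$ we have $\phi(x)\le e^8x^2/2$. So (F5) yields $\mathrm{Ent}(e^{\lambda Z})\le e^8d\lambda^2\,\mathbb Ee^{\lambda Z}$ for $|\lambda|\le8$.

Equivalently, $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ has derivative at most $e^8d$. Integrating from zero, in either direction, proves the claim. ∎

**The auxiliary rules.** By (F3), fix a $1/T$-cover $\mathcal N\subset\mathcal H$ of size $O(T^d)$. After each selection, draw $c_i\in\mathcal N$ from
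$$K_i(c\mid h_i)\propto e^{-\rho(h_i,c)/r_i}.$$
The nearest point has weight at least $e^{-1}$, and points beyond distance $\delta_i$ have weight at most $e^{-L}$. Thus $\rho(h_i,c_i)>\delta_i$ has negligible probability, whatever $h_i$ is. This proves the first assertion.

Define the population scores
$$F_0(h)=\frac{LV(h)}{\gamma_0},\qquad F_i(h)=\frac{LV(h)}\gamma+L\log\big(\tau+u(h\mid c_{1:i-1})\big).$$
The *population process* draws blocks, rules $h_i$ and auxiliary rules $c_i$ as before, but uses $F_i$ in place of $\hat F_i$.

**Step 1: removing part I.** Fix data in $\mathcal E$, and let $E_i=\hat F_i-F_i$. We always have $|E_i|\le T^{O(1)}$.

Suppose that $\rho(h_l,c_l)\le\delta_l$ for all $l<i$. Replacing $h_{1:i-1}$ by $c_{1:i-1}$ changes $u$ by at most $k\delta_1$. By (5), (7) and (8), every $h\in\mathcal R$ satisfies
$$E_i(h)\le\xi_i,\qquad\text{and}\qquad E_i(h)\ge-\xi_i\ \text{ if }\Delta(h)\le2L\gamma,$$
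where $\xi_0\lesssim1/L$ and $\xi_i\lesssim1/(L\sqrt k)$ for $i\ge1$.

Each good block has a representative with gap at most $2r_i\le\gamma_0$. Its population score exceeds that of any rule with gap above $2L\gamma$ by at least $L$. Such rules therefore have negligible probability in the population process.

Given the block, the divergence of the population draw from the actual draw is
$$\log\mathbb Ee^{E_i}-\mathbb EE_i\le\mathbb E[e^{E_i}-1-E_i]\le\xi_i^2+\text{negligible},$$
where expectations are under the population draw. The excluded histories have negligible probability and conditional divergence at most $2\sup|E_i|\le T^{O(1)}$.

By the chain rule, the KL divergence between the processes is $O(L^{-2})$. By Pinsker's inequality, their laws of $\mathbf c$ are within $O(1/L)$ in total variation.

**Step 2: removing part II.** Fix $i$ and a history $c_0,\dots,c_{i-1}$. In the population process, given its block $S$, the rule $c_i$ has law
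$$q_S(c)\propto\sum_{h\in\mathcal H_S}f_c(h),\qquad f_c(h)=e^{F_i(h)}K_i(c\mid h).$$
If $\rho(h,h')\le r_i$, then $|F_i(h)-F_i(h')|\le1$ by (4), and the two values of $K_i(c\mid\cdot)$ differ by a factor at most $e^2$. Hence, on a good block,
$$e^{-3}\le\frac{q_S(c)}{W_{f_c}(S)\big/\sum_{c'}W_{f_{c'}}(S)}\le e^3.\tag{12}$$
On other blocks, redefine $q_S(c)$ as the ratio in the denominator of (12). This changes nothing on $\mathcal E$ and makes (12) hold always.

Put $\bar q(c)=\mathbb Eq_S(c)$. Apply Lemma 5 to $W_{f_c}$ and to $\sum_{c'}W_{f_{c'}}$, and use (12) and Cauchy–Schwarz. With $a_c=\exp(\mathbb E\log q_S(c))$, this gives
$$\mathbb E(q_S(c)/a_c)^\lambda\lesssim1\qquad(|\lambda|\le4).$$
With Jensen's inequality, it follows that $a_c\le\bar q(c)\lesssim a_c$. Thus $q_S(c)/\bar q(c)$ has mean one and bounded moments of orders $4$ and $-2$.

The block is chosen uniformly, so $c_i$ has law $\hat q$, the average of $q_S$ over $M_i$ iid blocks. Put $U_c=\hat q(c)/\bar q(c)$. Then $\mathbb E(U_c-1)^4\lesssim M_i^{-2}$, and $\mathbb EU_c^{-2}\lesssim1$ by convexity. Using $x-1-\log x\le(x-1)^2/x$ and Cauchy–Schwarz,
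$$\mathbb E\,\mathrm{KL}(\bar q\,\|\,\hat q)\le\sum_c\bar q(c)\,\mathbb E\frac{(U_c-1)^2}{U_c}\lesssim\frac1{M_i}.\tag{13}$$

Let $Q$ draw each $c_i$ from the corresponding $\bar q$, given the earlier coordinates. This law depends only on $\nu$ and the parameters. Under $Q$, the history is independent of the blocks. We can therefore apply (13) inside the chain rule, even though blocks are reused.

The expected divergence of $Q$ from the population law of $\mathbf c$ is $O(\sum_i1/M_i)=O(L^{-2})$. Pinsker's inequality and Step 1 complete the proof. ∎

### A.5 Proof of Lemma 4

Formula (1) combines noisy voting, as in private prediction, with noise shaped by an empirical covariance, an idea used in private mean estimation (Brown et al., 2021).

Represent each round of $p^+$ as first choosing a component: uniform play, or one of $\tilde\pi_0,\dots,\tilde\pi_k$. For an iid block $S$ of size $n$, define
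$$\bar g_i(x)=\mathbb E\,g(c_i,S)(x),\qquad\mathcal U_i=\{x:|\bar g_i(x)-c_i(x)|>1/10\}.$$
By (F2) and Markov's inequality, $\mathbb P(X\in\mathcal U_i)\lesssim\omega$. Rules that agree on $S$ have the same representative, so
$$\mathbb P\big(g(h_i,S)\ne g(c_i,S)\big)\le n\delta_i.\tag{14}$$

**Localization.** If $x\notin\mathcal U_i$, then $\tilde\pi_i$ plays $c_i(x)$ except with negligible probability, averaged over $\mathbf S$, $\zeta$ and $Z$. This follows from (4), (14), Hoeffding's inequality for the $J\ge L$ votes, and Gaussian tails. We replace all these actions by $c_i(x)$ at negligible cost.

Let $\mathcal T_i$ be the set of rounds that use component $i$ and have context in $\mathcal U_i$. Write $t_i=|\mathcal T_i|$. Since $N\omega\lesssim L^5J$ and $\sum_it_i$ is binomial,
$$\mathbb Et_0\lesssim L^5J,\qquad\sum_{i\ge1}\mathbb Et_i\lesssim kwL^5J,\qquad\sum_i\mathbb Et_i^2\lesssim L^{10}J^2.\tag{15}$$

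**The reference law.** Condition on the new contexts and components. For each $i$, regard rules as vectors indexed by $\mathcal T_i$. Given $\mathbf S$, the vectors $(f_i(X_t)+Z_t/\sqrt L)_{t\in\mathcal T_i}$ are independent over $i$, with laws $N(\hat g_i,\hat\Gamma_i)$. Here $\hat g_i$ is the first term of (1), and
$$\hat\Gamma_i=L^{-1}I+\sigma^2\hat\Sigma_i,\qquad\hat\Sigma_i=\frac1J\sum_bg(h_i,S'_b)\,g(h_i,S'_b)^\top.$$
Define $G_{\mathbf c}$ by replacing these laws with $N(\bar g_i,\Gamma_i)$, where
$$\Gamma_i=L^{-1}I+\sigma^2\Sigma_i,\qquad\Sigma_i=\mathbb E\big[g(c_i,S)\,g(c_i,S)^\top\big].$$
Actions are obtained by thresholding, and rewards are then drawn from $\nu$. This law does not depend on $\mathbf h$ or $\mathbf S$. By Pinsker's inequality, it suffices to show that the Gaussian divergences have expected sum $O(L^{-2})$.

Both covariance matrices dominate $L^{-1}I$. The covariance part of twice the KL divergence is at most its symmetrization, which equals $\|\Gamma_i^{-1/2}(\hat\Gamma_i-\Gamma_i)\hat\Gamma_i^{-1/2}\|_F^2$. Therefore
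$$2\,\mathrm{KL}\big(N(\hat g_i,\hat\Gamma_i)\,\|\,N(\bar g_i,\Gamma_i)\big)\le(\hat g_i-\bar g_i)^\top\Gamma_i^{-1}(\hat g_i-\bar g_i)+L^2\sigma^4\|\hat\Sigma_i-\Sigma_i\|_F^2.\tag{16}$$

**Covariance terms.** Each entry of $\hat\Sigma_i$ has variance at most $1/J$ and, by (14), bias at most $n\delta_i$. By (4) and (15), the last terms of (16) have expected sum
$$O\big(L^{16d+16}(J^{-1}+(n\delta_1)^2)\big)=O(L^{-2}).$$

**Mean terms.** Split $\hat g_i-\bar g_i$ into bias and fluctuation, and use (14) with $\|\Gamma_i^{-1}\|\le L$. The first term of (16) has expectation over $\mathbf S$ at most
$$Lt_i(n\delta_i)^2+\frac{\mathrm{tr}(\Gamma_i^{-1}\Sigma_i)+Lt_i\,n\delta_i}J.\tag{17}$$

For $i\ge1$, use $\mathrm{tr}(\Gamma_i^{-1}\Sigma_i)\le Lt_i$. By (5) and (15), these terms have expected sum
$$O\big(L^6kw\,[J(n\delta_1)^2+1]\big)=O(L^{-2}).$$

Component $0$ is played too often for that bound to suffice. By (F3), applied to the empirical distribution on $\mathcal T_0$, every rule is within squared Euclidean distance $L^{-8}t_0$ of one of $O(L^{8d})$ rules. Projecting off their span shows that the eigenvalues $\lambda_a$ of $\Sigma_0$, after the largest $O(L^{8d})$, sum to at most $L^{-8}t_0$. Hence
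$$\mathrm{tr}(\Gamma_0^{-1}\Sigma_0)=\sum_a\frac{\lambda_a}{L^{-1}+\sigma^2\lambda_a}\lesssim\frac{L^{8d}}{\sigma^2}+L^{-7}t_0=\frac J{L^2}+L^{-7}t_0.$$
Since $n\delta_0\lesssim L^4/J$, the expectation of (17) for $i=0$ is $O(L^{14}/J+L^{-2})=O(L^{-2})$. Summing the three bounds proves the lemma. ∎
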